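# Coupled Jeffreys priors for mixture estimation: construction and uniform properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Jeffreys priors on the components of a Gaussian mixture give an improper posterior, and the usual remedy is a hierarchical prior. We show that the standard hierarchical priors can overrule any amount of data: for every sample size, they miss some balanced, well separated four-component mixture with probability close to one. We then construct a prior without this defect, in every dimension. It does not depend on the data or the sample size, each component has exactly the Jeffreys prior as its marginal, and the posterior is proper and affine equivariant. This posterior satisfies a Hellinger oracle inequality for every sampling density, with a constant depending on the dimension only. In particular, it contracts at the parametric rate, up to logarithms, uniformly over all Gaussian mixtures of a given order. When the true components are distinct and have non-negligible weights, it also finds their number and satisfies the Bernstein–von Mises theorem, uniformly over unbounded means and covariance matrices.

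## 1. Introduction

Consider a sample $X=(X_1,\dots,X_n)$ in $\mathbb R^d$, modelled by the mixture

$$f=\sum_{\ell=1}^k p_\ell\,\varphi_{\theta_\ell},\qquad \sum_{\ell=1}^k p_\ell=1, \tag{1}$$

where $\varphi_\theta$ is the normal density with parameter $\theta=(\mu,\Sigma)$. A component may generate no observation, so independent improper priors on the $\theta_\ell$ give an improper posterior. This is often taken to mean that a fully noninformative analysis of (1) is impossible (Richardson and Green, 1997; McLachlan and Peel, 2000).

Three ways around the difficulty have been explored. The first forbids nearly empty components (Diebolt and Robert, 1994), which amounts to a data-dependent prior (Wasserman, 2000). The second calibrates a proper prior on the range of the data (Richardson and Green, 1997). The third puts an improper prior on a global location and scale, and proper priors on everything else (Mengersen and Robert, 1996; Roeder and Wasserman, 1997; Kamary et al., 2018). Grazian and Robert (2018), whose study is our starting point, find that the Jeffreys prior of the whole mixture has an improper posterior, and they propose a hierarchical prior of the third type. They ask that a default prior give a proper posterior, leave the conclusions to the data, and identify the number of meaningful components.

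The second requirement has a natural formal version: *the sample size at which the data prevail over the prior should not depend on where the components are or how wide they are.* For a single Gaussian, the Jeffreys prior has this property by invariance. For a mixture, invariance removes only one location and one scale, and the relative positions of the components still range over a noncompact set. We show that the usual hierarchical priors fail this requirement, and that a suitable coupling of Jeffreys priors meets all three.

Existing posterior asymptotics for mixtures concern a fixed sampling density, or classes with bounded parameters or controlled tails. This applies to density estimation (Ghosal and van der Vaart, 2001; Shen et al., 2013) and to the number of components (Nobile, 1994; Chambaz and Rousseau, 2008; Guha et al., 2021; Ohn and Lin, 2023). Guarantees over all Gaussian mixtures are known for non-Bayesian procedures, namely sample compression (Ashtiani et al., 2020) and $\rho$-estimation (Baraud et al., 2017; Lecestre, 2023). Baraud and Birgé (2020) obtain Hellinger oracle inequalities for a pseudo-posterior in which the likelihood is replaced. To our knowledge, no prior was known whose ordinary posterior is even uniformly consistent over all Gaussian mixtures of a given order $k\ge2$.

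Section 2 fixes notation and collects facts about Gaussian components. Section 3 establishes the failure of hierarchical priors. Section 4 defines the new prior and proves the inequality on which the rest depends. Section 5 states the two main theorems, and Section 6 concludes. The longer proofs are in the Supplementary Material.

## 2. Jeffreys priors for Gaussian components

Let $\Theta$ be the set of all pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite. Put $D=\dim\Theta=d(d+3)/2$ and $r=d+1$. Let $\mathcal M_k$ be the set of mixtures with at most $k$ components, and let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $h^2\le\|f-g\|_1\le2h$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, which may change from line to line.

The local coordinates $\xi=(b,B)\in\mathbb R^D$ of $\theta$ around $\tau=(\mu,\Sigma)$ are defined by

$$\theta=\big(\mu+\Sigma^{1/2}b,\ \Sigma^{1/2}(I+B)\Sigma^{1/2}\big),\qquad |\xi|^2=|b|^2+\operatorname{tr}B^2 .$$

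We use two families of sets, both equivariant under affine maps:

$$U_\gamma(\tau)=\{|\xi|\le\gamma\},\qquad W_t(\tau)=\{|b|\le t,\ tI\preceq B\preceq 2tI\},\qquad \gamma\le\tfrac12,\ t\le1 .$$

Densities on $\Theta$ are taken with respect to the affine invariant measure $\nu(d\theta)=|\Sigma|^{-(d+2)/2}d\mu\,d\Sigma$. For $B\succ0$, the minimum of $\varphi_\theta/\varphi_\tau$ is $|I+B|^{-1/2}\exp(-b^{\mathsf T}B^{-1}b/2)$. Hence

$$\varphi_\theta\ge e^{-rt}\varphi_\tau\quad\text{for }\theta\in W_t(\tau),\qquad \nu(W_t(\tau))\ge ct^D. \tag{2}$$

### 2.1 Minimal training samples

By the Jeffreys prior of a component we mean its usual independence form $\pi^J(d\theta)=|\Sigma|^{1/2}\nu(d\theta)$, which is proportional to $d\mu\,d\sigma/\sigma$ when $d=1$. For $y=(y_1,\dots,y_r)$, write $f^{\otimes r}(y)=\prod_i f(y_i)$, and let $f^{\otimes r}(E)$ be the integral of this density over $E$. The inverse Wishart integral gives

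$$m(y)=\int\varphi_\theta^{\otimes r}(y)\,\pi^J(d\theta)=c\operatorname{vol}(y)^{-d},$$

where $\operatorname{vol}(y)$ is the volume of the simplex with vertices $y_i$. The Jeffreys posterior and its average under a density $f$ are

$$J(\theta\mid y)=\frac{|\Sigma|^{1/2}\varphi_\theta^{\otimes r}(y)}{m(y)},\qquad J_f(\theta)=\int J(\theta\mid y)f^{\otimes r}(y)\,dy .$$

Thus $J_f$ is an expected-posterior prior in the sense of Pérez and Berger (2002).

The function $J$ is unchanged when one affine map acts on both arguments, so $J_{\varphi_\tau}(\tau)$ is a positive constant. Moreover, $\varphi_\theta\ge a\varphi_\tau$ with $a>0$ forces the covariance of $\theta$ to dominate that of $\tau$. Therefore

$$\varphi_\theta\ge a\varphi_\tau\ \Rightarrow\ J(\theta\mid y)\ge a^rJ(\tau\mid y),\qquad\quad f\ge a\varphi_\tau\ \Rightarrow\ J_f(\tau)\ge ca^r. \tag{3}$$

Integrating the first bound over $W_1(\tau)$ shows that $J\le C$.

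For the standard normal $\tau$, we have $J(\tau\mid y)=c\operatorname{vol}(y)^d\exp(-\sum|y_i|^2/2)$. Under $\varphi_\tau^{\otimes r}$, the volume is proportional to a product of independent chi variables, so $J(\tau\mid y)$ has a finite moment of some negative order. By Markov's inequality and invariance, there is a $C_0$ such that, for all $\tau$ and $n\ge2$, the set $E_n(\tau)=\{y:J(\tau\mid y)\ge n^{-C_0}\}$ satisfies

$$\varphi_\tau^{\otimes r}(E_n(\tau)^c)\le(4n)^{-r-2},\qquad J_f(\tau)\ge n^{-C_0}f^{\otimes r}(E_n(\tau)),\qquad\int_{E_n(\tau)}m<\infty. \tag{4}$$

### 2.2 Mixtures with distinct components

Let $\mathcal S_s(\eta)$ be the class of mixtures $f_0=\sum_{j\le s}w_j\varphi_{\tau_j}$ with $w_j\ge\eta$ and $h(\varphi_{\tau_i},\varphi_{\tau_j})\ge\eta$ for $i\ne j$. Its components may overlap heavily. They may also be arbitrarily far apart, or have arbitrarily different scales and shapes.

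**Lemma 2.1.** *(i) If the $\varphi_{\tau_j}$, $j\le s$, are at pairwise Hellinger distance at least $\eta$, and the $P_j$ are polynomials of degree at most two, then*

$$\Big\|\sum_jP_j\varphi_{\tau_j}\Big\|_1\ge c(d,s,\eta)\sum_j\|P_j\varphi_{\tau_j}\|_1 .$$

*(ii) There is a $\delta=\delta(d,s,k,\eta,\gamma)>0$ such that, if $f_0\in\mathcal S_s(\eta)$, $f\in\mathcal M_k$ and $\|f-f_0\|_1\le\delta$, then for each $j$ the components of $f$ lying in $U_\gamma(\tau_j)$ have total weight at least $w_j-\gamma$.*

The proof is in Appendix A.

## 3. Hierarchical priors and their posteriors

Let $d=1$ and fix $k\ge4$. We consider priors of the following form.

- Given a hyperparameter $\lambda$, the components are independent with a common law $G_\lambda$.
- Under $G_\lambda$, the mean is distributed as $a_\lambda+b_\lambda Z$, where $b_\lambda>0$ and $Z$ has a fixed continuous distribution function. The law of the variance is unrestricted.
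- The weights follow a fixed Dirichlet distribution, independently of the rest.
- The hyperprior $\pi(d\lambda)$ is arbitrary. It may be improper or depend on the data, provided the posterior is proper.

This class includes conjugate normal–inverse gamma priors and the prior of Richardson and Green (1997). For $T\ge20$, let

$$f_T=\tfrac14\{\mathcal N(0,1)+\mathcal N(10,1)+\mathcal N(T,1)+\mathcal N(T+10,1)\}\in\mathcal S_4(1/4).$$

**Theorem 3.1.** *There is a $c_k>0$ such that, for each of these priors and every sample size $n$,*

$$\lim_{T\to\infty}\mathbb E_{f_T}\,\Pi\big(h(f,f_T)\le c_k\mid X\big)=0 .$$

*For $k=4$, the same holds for the hierarchical prior of Grazian and Robert (2018), with its conditional Jeffreys prior on the weights.*

The proof is in Appendix B. The cause is a form of Lindley's paradox. A distribution $G_\lambda$ that reaches both groups gives very little mass to at least one of them, and this factor is paid for every component placed there. The posterior therefore leaves a component unused even though the data call for it. To avoid this, a prior must make a second component in a region inexpensive once the first is there, and it must do so at every scale.

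## 4. A noninformative alternative: the coupled Jeffreys prior

For a finite list of components $\omega=(\omega_1,\dots,\omega_\ell)$, put $\bar f_\omega=\ell^{-1}\sum_i\varphi_{\omega_i}$ and

$$g_\omega=\frac1{2\ell}\sum_{i=1}^\ell J_{\varphi_{\omega_i}}+\frac12J_{\bar f_\omega}.$$

To draw from $g_\omega$, one simulates an imaginary sample of size $d+1$, either from one random component or from the mixture $\bar f_\omega$, and then draws from the Jeffreys posterior of that sample.

Define a sequence of generations as follows. Generation $0$ is a single ancestor with improper law $\pi^J$. Given the current generation $\omega$, the next one has size $\ell\ge1$ with probability $2^{-\ell}$, and its members are independent draws from $g_\omega$. Stop at generation $t\ge0$ with probability $2^{-t-1}$, independently of the rest, and let $\Lambda$ be the law of the generation obtained.

The **coupled Jeffreys prior** $\Pi$ on (1) is

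$$\omega\sim\Lambda,\qquad k\sim\rho(k)\propto\frac1{k!}\ \ (k\ge1),\qquad\theta_1,\dots,\theta_k\overset{iid}\sim g_\omega,\qquad p\sim\mathcal Dir(\tfrac12,\dots,\tfrac12). \tag{5}$$

Markov chains driven by imaginary training samples were used by Cano et al. (2008) to define integral priors for model comparison. The Poisson prior on $k$ is the one advocated by Nobile (2005).

Let $\Pi_k$ be the prior given $k$, and let $Q_k$ be the corresponding law of $(\theta_1,\dots,\theta_k)$. Its density is

$$q_k(\theta)=\int\prod_{\ell\le k}g_\omega(\theta_\ell)\,\Lambda(d\omega).$$

The $q_k$ are symmetric, and integrating out one argument of $q_{k+1}$ gives $q_k$. Because the stopping time is geometric,

$$\Lambda=\tfrac12\pi^J+\sum_{k\ge1}2^{-k-1}Q_k. \tag{6}$$

**Lemma 4.1.** *Under $\Pi_k$, every component has marginal law $\pi^J$, and $d+1$ observations have marginal density $m$. For $n\ge d+1$ and Lebesgue almost every sample, the posteriors associated with $\Pi_k$ and $\Pi$ are proper. They are equivariant under invertible affine maps of the data.*

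*Proof.* We use the right Haar argument of Berger et al. (1998). Up to a constant, $\pi^J$ is the image of the right Haar measure $db\,dA/|\det A|^d$ of the affine group under $(b,A)\mapsto(b,AA^{\mathsf T})$.

Let $Y$ be an affinely independent $r$-tuple produced from the ancestor by any equivariant random mechanism. It has the law of $aY^0$, where $a$ follows the right Haar measure and $Y^0$ is produced from a standard normal ancestor. Fix a reference simplex $y^*$. Then $Y^0=a'y^*$ for a unique affine map $a'$, and right invariance shows that $aY^0$ has the law of $ay^*$. This law does not depend on the mechanism. Sampling directly from the ancestor identifies it as $m(y)\,dy$.

This applies to $r$ observations from $f\sim\Pi_k$. It also applies to the imaginary sample that generates $\theta_\ell$, so $\theta_\ell$ has density $\int J(\theta\mid y)m(y)\,dy=|\Sigma|^{1/2}$. The marginal density of $n$ observations is positive and integrates to $m$ over the last $n-r$ of them, so it is finite almost everywhere. Finally, an affine map only multiplies $\pi^J$, and hence $\Pi$, by a constant. ∎

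The first bound in (3) carries over to each argument of $q_k$, and $J\le C$ gives $q_{k+1}(\theta,\theta')\le Cq_k(\theta)$. Since $q_1(\theta)\le C\pi^J(W_1(\theta))$, every $q_k$ is finite and positive everywhere.

The next inequality is the key property. It says that the prior can add a component wherever the current mixture could have produced a training sample, at a cost that involves no distance and no ratio of scales.

**Lemma 4.2.** *For $\theta\in\Theta^k$, $\tau\in\Theta^s$ and any weights $p$, the mixture $f=\sum_\ell p_\ell\varphi_{\theta_\ell}$ satisfies*

$$q_{k+s}(\theta,\tau)\ge c^{k+s}k^{-rs}\,q_k(\theta)\prod_{j\le s}J_f(\tau_j). \tag{7}$$

*Consequently,*

$$\int\sup_p\prod_{j\le s}J_f(\tau_j)\ Q_k(d\theta)\le C^{k+s}k^{rs}q_s(\tau). \tag{8}$$

*Proof.* By (6),

$$q_{k+s}(\theta,\tau)\ge2^{-k-1}\int\prod_{\ell\le k}g_\omega(\theta_\ell)\prod_{j\le s}g_\omega(\tau_j)\,Q_k(d\omega).$$

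Bound $g_\omega(\theta_\ell)$ below by $(2k)^{-1}\sum_iJ_{\varphi_{\omega_i}}(\theta_\ell)$. Expand the product, and keep the $k!$ terms in which the indices $i$ are distinct. These terms have the same integral by symmetry, and $k!/(2k)^k\ge(2e)^{-k}$. Hence

$$q_{k+s}(\theta,\tau)\ge c^{k+s}\int\prod_{\ell\le k}J_{\varphi_{\omega_\ell}}(\theta_\ell)\prod_{j\le s}J_{\bar f_\omega}(\tau_j)\,q_k(\omega)\,\nu^{\otimes k}(d\omega).$$

Restrict the integral to $\omega_\ell\in W_1(\theta_\ell)$, a set of measure at least $c^k$. On this set, (2) and (3) give $q_k(\omega)\ge c^kq_k(\theta)$, $J_{\varphi_{\omega_\ell}}(\theta_\ell)\ge c$ and $\bar f_\omega\ge e^{-r}f/k$. This proves (7). Taking the supremum over $p$ and integrating over $\theta$ gives (8). ∎

The prior is also locally flat, uniformly on $\Theta^s$. For $\tau_j=(\mu_j,\Sigma_j)$, write $\tau_j^*=(\mu_j,4\Sigma_j)$.

**Lemma 4.3.** *With constants depending only on $d$ and $s$, we have $q_s(\tau^*)\le Cq_s(\tau)$. If $\theta_j$ has coordinates $\xi_j$ around $\tau_j$ and $\max_j|\xi_j|\le c$, then $|\log q_s(\theta)-\log q_s(\tau)|\le C\max_j|\xi_j|$.*

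*Proof.* Let $\theta_j\in U_{1/2}(\tau_j)$. Then $\varphi_{\tau_j^*}\ge c\varphi_{\theta_j}$, so $q_s(\theta)\le Cq_s(\tau^*)$. Conversely, apply (8) at the point $\theta$, with $k=s$ and equal weights, and restrict the integral to $\prod_jW_1(\tau_j^*)$. By (2) and (3), this gives $q_s(\theta)\ge cq_s(\tau^*)$. Thus $\log q_s$ has bounded oscillation on $\prod_jU_{1/2}(\tau_j)$.

Standardise the $j$th argument, and its imaginary sample, by $\tau_j$. Then $q_s$ is a fixed smooth positive function times the Laplace transform of a positive measure, evaluated at the natural parameters of the $s$ Gaussians. The logarithm of this transform is convex and has bounded oscillation on a fixed ball. It is therefore Lipschitz on the concentric ball of half the radius, with a uniform constant. ∎

## 5. Uniform behaviour of the posterior

### 5.1 Estimation of the density

For any density $f_0$ on $\mathbb R^d$, define

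$$\delta_n(f_0)=\min_{s\ge1}\Big\{\inf_{g\in\mathcal M_s}h^2(f_0,g)+\frac sn\Big\}.$$

**Theorem 5.1.** *There is a constant $C$, depending only on $d$, such that for every density $f_0$, every $n\ge d+1$ and every $\delta$ with $\delta_n(f_0)\le\delta\le1/2$, the coupled Jeffreys prior satisfies*

$$\mathbb E_{f_0}\,\Pi\Big(h^2(f,f_0)>C\delta\,\frac{\log^2n}{\log(2n\delta)}\ \Big|\ X\Big)\le Ce^{-n\delta}+\frac1n .$$

The proof is in Appendix D and uses the tests of Appendix C.

Taking $\delta$ to be a large multiple of $s/n$ gives the squared rate $s\log^2n/n$ uniformly over all of $\mathcal M_s$. There is no restriction on the means, covariances, weights or separation, and $s$ need not be known. When $\delta\ge n^{-1+a}$ for a fixed $a>0$, the bound is of order $\delta\log n$. The theorem also covers a mixture contaminated by an arbitrary density. In that case $f_0$ may have no moments and may be at infinite Kullback–Leibler divergence from every finite mixture.

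The proof uses the testing method of Ghosal et al. (2000). No proper prior can give a uniformly positive mass to the neighbourhoods of all Gaussians, so the usual prior mass condition has to be replaced. We compare the prior mass near $f_0$ with the prior predictive probability of a few training samples contained in the data, and Lemma 4.2 bounds their ratio. Locating components through a few observations is also the idea behind sample compression (Ashtiani et al., 2020).

### 5.2 Number of components and parameters

Let $f_0=\sum_jw_j\varphi_{\tau_j}\in\mathcal S_s(\eta)$. We describe an $s$-component mixture by

$$\beta=(\xi_1,\dots,\xi_s,\ p_1-w_1,\dots,p_{s-1}-w_{s-1})\in\mathbb R^{d_s},\qquad d_s=s(D+1)-1,$$

where $\xi_j$ is the coordinate of $\theta_j$ around $\tau_j$. Label switching is resolved by choosing the labelling that minimises $|\beta|$. Let $I_0$ be the Fisher information at $\beta=0$, and let $S_n=n^{-1/2}\sum_i\nabla_\beta\log f_\beta(X_i)|_{\beta=0}$.

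**Theorem 5.2.** *For every $s\ge1$ and $\eta>0$, as $n\to\infty$,*

$$\sup_{f_0\in\mathcal S_s(\eta)}\mathbb E_{f_0}\,\Pi(k\ne s\mid X)\to0$$

*and*

$$\sup_{f_0\in\mathcal S_s(\eta)}\mathbb E_{f_0}\Big\|\Pi(\sqrt n\,\beta\in\cdot\mid k=s,X)-\mathcal N(I_0^{-1}S_n,I_0^{-1})\Big\|_{TV}\to0 .$$

*The same holds if $\rho$ in (5) is replaced by any distribution with $\rho(s)>0$ and $\sum_k\rho(k)A^k<\infty$ for all $A>0$, including the point mass at $s$.*

The proof is in Appendix E. The theorem applies in particular to the whole family $\{f_T\}$ of Theorem 3.1. It is a first-order statement, so it does not conflict with the finding of Wasserman (2000) that second-order correct coverage can require a data-dependent prior.

A proper version of the prior is also available. If the ancestor is drawn from any probability distribution in place of $\pi^J$, we still have $\Lambda\ge2^{-k-1}Q_k$. Apart from finiteness, this is the only property of $\Lambda$ used after Lemma 4.1. Theorems 5.1 and 5.2 therefore remain true, although equivariance and the Jeffreys marginals are lost.

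## 6. Conclusion

Jeffreys priors can be kept for every component of a Gaussian mixture, provided the components are suitably dependent. A shared location and scale is enough to make the posterior proper, but such a prior can still overrule a sample of any size. Dependence through repeated imaginary training samples removes this effect. The single prior (5) estimates the density, selects the number of components and yields the efficient normal approximation, with guarantees that do not depend on the positions or scales of the components.

Several questions remain open. The results are for Gaussian components, and the logarithmic factor in Theorem 5.1 has not been optimised. The number of components is recovered only when the data come from a finite Gaussian mixture. Finally, although each step of the hierarchy has an explicit density, we have not studied the cost of simulating from the posterior.

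## Supplementary Material

### Appendix A: Proof of Lemma 2.1

*Separated Gaussian components are uniformly linearly independent and uniformly identifiable.*

First, if $\sum_jP_j\varphi_{\tau_j}=0$ for distinct $\tau_j$ and polynomials $P_j$, then every $P_j$ is zero. Indeed, on a generic line through the origin, the exponents differ by nonconstant polynomials. One nonzero term would then dominate all the others at infinity.

Next, consider a sequence of sums, each with a fixed number of terms $P\varphi_\theta$, where $\deg P\le2$ and $\|P\varphi_\theta\|_1\le1$. Pass to a subsequence along which, for each pair of Gaussians, the position of one standardised by the other either converges in $\Theta$ or leaves every compact subset. The first alternative is an equivalence relation. Standardise each class by one of its members. Along a further subsequence, all terms of the class converge in $L^1$.

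For Gaussians in different classes, the explicit formula for the Hellinger affinity gives $\int\min(\varphi,\varphi')\to0$. Since $\int_{|P|>A}|P|\varphi\to0$ uniformly as $A\to\infty$, we also have $\int\min(|P|\varphi,|P'|\varphi')\to0$. The norm of the whole sum therefore converges to the sum of the norms of the limits of the classes. If it tends to zero, each of these limits vanishes.

If (i) fails, apply this to a sequence of counterexamples with $\sum_j\|P_j\varphi_{\tau_j}\|_1=1$. The limiting Gaussians within a class are distinct, so all limiting polynomials vanish. This is a contradiction.

If (ii) fails, apply it to $f-f_0$ along a sequence of counterexamples with $\|f-f_0\|_1\to0$. By linear independence, the components of $f$ whose coordinates around $\tau_j$ tend to zero have total weight $w_j+o(1)$. This is again a contradiction. ∎

### Appendix B: Proof of Theorem 3.1

*For every $n$, the hierarchical posteriors miss $f_T$ as $T\to\infty$.*

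Let $V_0$ be the union of the neighbourhoods $U_{1/8}$ of the first two components of $f_T$, and let $V_T$ be the corresponding union for the last two. By Lemma 2.1(ii), there is a $c_k$ such that $h(f,f_T)\le c_k$ forces two components of $f$ into $V_0$ and two into $V_T$.

Fix $L$ and suppose that every observation is within $L$ of $0$ or of $T$. For fixed $n$, the probability of this event tends to one as $L\to\infty$, uniformly in $T$. Put

$$R_\lambda=\int\prod_{i\le n}\Big\{1+\sum_{\ell=5}^k\varphi_{\theta_\ell}(X_i)\Big\}\,G_\lambda^{\otimes(k-4)}(d\theta).$$

Densities with parameter in $V_0\cup V_T$ are bounded by one. The unnormalised posterior mass of $\{h\le c_k\}$ is thus at most

$$k^4\int G_\lambda(V_0)^2G_\lambda(V_T)^2R_\lambda\,\pi(d\lambda).$$

To bound the normalising constant below, require $\theta_1\in V_0$, $\theta_2\in V_T$ and $\min_\ell p_\ell\ge1/(2k)$. Leave $\theta_3$ and $\theta_4$ free, and drop their terms from the likelihood. This gives the lower bound

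$$c'\int G_\lambda(V_0)G_\lambda(V_T)R_\lambda\,\pi(d\lambda),$$

where $c'>0$ depends only on $n$, $k$, $L$ and the Dirichlet parameters. It remains to show that $\sup_\lambda G_\lambda(V_0)G_\lambda(V_T)\to0$.

The means in $V_0$ and $V_T$ lie in $[-1,11]$ and $[T-1,T+11]$. If $b_\lambda\ge\sqrt T$, the product is at most the largest probability that $Z$ gives to an interval of length $12/\sqrt T$. Otherwise it is at most $\mathbb P(|Z-Z'|\ge(T-12)/\sqrt T)$, where $Z'$ is an independent copy of $Z$. Both bounds tend to zero.

Now take the prior of Grazian and Robert with $k=4$. Its means are conditionally normal, so only the weights need a new argument. Let $I(p\mid\theta)$ be their Fisher information. Comparison with the complete-data information, as in their Lemma 3.1, gives $|I(p\mid\theta)|^{1/2}\le\prod_\ell p_\ell^{-1/2}$. The prior on the weights therefore has bounded total mass, whether or not it is normalised. By the Cauchy–Schwarz inequality,

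$$u^{\mathsf T}I(p\mid\theta)u\ge\Big\|\sum_{\ell\le3}u_\ell(\varphi_{\theta_\ell}-\varphi_{\theta_4})\Big\|_1^2 .$$

By Lemma 2.1(i), the mass of $\{\min_\ell p_\ell\ge1/8\}$ is then bounded below whenever the four components are separated in Hellinger distance.

Under their $G_\lambda$, the standard deviation $\sigma$ has density $\frac12\min(1/\zeta_0,\zeta_0/\sigma^2)$, where $\zeta_0$ is the scale hyperparameter. So $\log\sigma$ has density at most $1/2$. With conditional probability at least $1/2$, the values $\log\sigma_3$ and $\log\sigma_4$ differ by at least $1/10$ from each other and from $\log\sigma_1$ and $\log\sigma_2$. This gives the required separation, and both bounds above hold with other constants. ∎

### Appendix C: Tests against unbounded mixtures

**Lemma C.1.** *Let $f_*$ be any density, $N\ge2$ and $N\varepsilon^2\ge CK\log N$. There is a test, based on $N$ observations, of $f_*$ against $\{f\in\mathcal M_K:h(f,f_*)>\varepsilon\}$ whose error probabilities are all at most $Ce^{-cN\varepsilon^2}$.*

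Bounds of this kind underlie $\rho$-estimation (Baraud et al., 2017; Lecestre, 2023). We give a direct proof.

*Proof.* We may assume that $\varepsilon^2\le2$, so that $K\le N$. Put

$$T_f=\frac{f-f_*}{f+f_*},\qquad\Delta_f=\int\frac{(f-f_*)^2}{f+f_*}\ge h^2(f,f_*).$$

Then $|T_f|\le1$. Its mean is $\Delta_f/2$ under $f$ and $-\Delta_f/2$ under $f_*$, and its second moment is at most $\Delta_f$ under both. Let $\mathbb P_N$ be the empirical measure. Reject when some $f\in\mathcal M_K$ satisfies

$$\Delta_f>\varepsilon^2,\qquad\mathbb P_NT_f>\Delta_f/4,\qquad\mathbb P_NT_f^2<2\Delta_f .$$

By continuity, countably many $f$ suffice to define this event. Bernstein's inequality bounds the error of the second kind.

Under $f_*$, take an independent second sample $X'$. For a given $f$ with $\Delta_f>\varepsilon^2$, it satisfies $\mathbb P_N'T_f\le-\Delta_f/4$ and $\mathbb P_N'T_f^2\le2\Delta_f$ with probability at least $1/2$. Put $t_{f,i}=T_f(X_i)-T_f(X_i')$, and let the $\sigma_i$ be independent random signs. By symmetrisation, the error of the first kind is at most twice the probability that

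$$\sum_i\sigma_it_{f,i}\ge N\Delta_f/2\quad\text{for some }f\text{ with }\Delta_f>\varepsilon^2\text{ and }\sum_it_{f,i}^2\le8N\Delta_f. \tag{9}$$

Condition on the $2N$ points. For each component and each point, record which of the levels $j/(NK)$, $1\le j\le N^2K$, are reached by $p_\ell\varphi_{\theta_\ell}/f_*$. The function $\log(p_\ell\varphi_{\theta_\ell})$ is a quadratic polynomial with $D+1$ coefficients. Its record is determined by $2N^3K$ half-spaces in $\mathbb R^{D+1}$, so it takes at most $(2N^3K+1)^{D+1}$ values. The records thus split $\mathcal M_K$ into at most $e^{CK\log N}$ cells.

For two mixtures in one cell, at each point the ratios $f/f_*$ either are both at least $N$ or differ by at most $1/N$. Their values of $T_f$ therefore differ by at most $2/N$.

In each cell, consider the mixtures satisfying the last two conditions of (9). Choose one of them, $\tilde f$, whose $\Delta_{\tilde f}$ is at most twice the infimum over these mixtures. If (9) occurs in this cell, then

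$$\sum_i\sigma_it_{\tilde f,i}\ge N\Delta_{\tilde f}/4-4\ge N\Delta_{\tilde f}/8 .$$

By Hoeffding's inequality, this has probability at most $e^{-N\varepsilon^2/1024}$. A union bound over the cells completes the proof. ∎

### Appendix D: Proof of Theorem 5.1

*The coupled Jeffreys posterior satisfies the oracle inequality for every density.*

Since $h^2\le2$, we may assume that $\delta$ is below a small constant, so that $n\ge1/\delta$ is large. Choose $g=\sum_{j\le s}w_j\varphi_{\tau_j}$ with $h^2(f_0,g)\le\delta$ and $s\le n\delta$. Write $E_j=E_n(\tau_j)$. Set

$$\varepsilon^2=C_3\,\delta\,\frac{\log^2n}{\log(2n\delta)}\ge C_3\delta\log n,\qquad\mathcal A=\{h(f,f_0)>2\varepsilon\},$$

where $C_3$ is chosen at the end.

**Step 1: setting aside exceptional observations.** Let $A=\{f_0\le4g\}$. On $A^c$ we have $(\sqrt{f_0}-\sqrt g)^2\ge\max(f_0/4,g)$. Independently for each $i$, give $X_i$ the label $j\ge1$ with probability $1_Aw_j\varphi_{\tau_j}/g$ evaluated at $X_i$, and the label $0$ otherwise. Label $0$ has probability at most $4\delta$. Observations with label $j\ge1$ have a subdensity bounded by $4\varphi_{\tau_j}$.

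For $S\subset\{1,\dots,s\}$, put

$$g_S=\sum_{j\in S}w_j\varphi_{\tau_j},\qquad f_S=1_Af_0\,g_S/g,\qquad a_S=1-\int f_S .$$

Let $R_S$ be the set of indices whose label is not in $S$, so that $|R_S|$ is binomial with parameters $(n,a_S)$. Let $\hat S$ be the set of positive labels that occur at least $r$ times, and put $\kappa=d+8$. Outside an event of probability at most $2e^{-n\delta}+1/n$, the following three statements hold.

- $|R_{\hat S}|\le\kappa n\delta$. By Chernoff's bound, label $0$ occurs at most $8n\delta$ times, and the other labels outside $\hat S$ contribute at most $ds$ indices.
- $a_{\hat S}\le2\kappa\delta$. Each $S$ with $a_S>2\kappa\delta$ has $\mathbb P(|R_S|\le\kappa n\delta)\le e^{-2n\delta}$, and there are at most $2^s\le e^{n\delta}$ such sets.
- Every $r$-tuple of distinct observations with a common label $j\ge1$ lies in $E_j$. By (4), the expected number of exceptions is at most $s(4n)^r(4n)^{-r-2}$.

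Fix $S$ with $a_S\le2\kappa\delta$. Condition on $R_S=R$, where $|R|\le\kappa n\delta$, and on the values $x_R$. Let $\mathcal G$ be the event that the other observations contain disjoint $r$-tuples, one in each $E_j$, $j\in S$. After summing over $S$, it suffices to prove the conditional bound

$$\mathbb E\big[\Pi(\mathcal A\mid X)1_{\mathcal G}\big]\le Ce^{-2n\delta}. \tag{10}$$

The set $S$ is not empty, and we rename it $\{1,\dots,s\}$.

The remaining observations are independent with density $f_*=f_S/(1-a_S)$. Put $g_*=g_S/\int g_S$. We have

$$\int(\sqrt{f_S}-\sqrt{g_S})^2\le\int(1_A\sqrt{f_0}-\sqrt g)^2\le\delta .$$

Since $a_S\le1/2$, normalising gives $h^2(f_*,g_*)\le8\delta$ and $f_*\le8g_*$. Hence $\int f_*^2/g_*\le1+8(1+\sqrt8)^2\delta\le1+118\delta$. By Markov's inequality,

$$\prod_{i\notin R}\frac{g_*}{f_*}(X_i)\ge e^{-120n\delta} \tag{11}$$

with probability at least $1-e^{-2n\delta}$. Also $h^2(f_*,f_0)\le2a_S\le4\kappa\delta$, so $\mathcal A\subset\{h(f,f_*)>\varepsilon\}$ for large $C_3$.

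**Step 2: a reference mass.** Define

$$H(f)=\prod_{j\le s}f^{\otimes r}(E_j),\qquad Z_k=\rho(k)\int H(f)\prod_{i\in R}f(x_i)\,\Pi_k(df),\qquad Z=\sum_kZ_k .$$

By Lemma 4.1 and (4), the integral of $Z$ over $x_R$ is at most $\int_{E_1}m<\infty$. So $0<Z<\infty$ almost surely. The value of $Z$ is not needed, because it will cancel.

The quantity $Z_k/\rho(k)$ is the marginal density of $M=|R|+rs\le Cn\delta$ points, with $rs$ of them integrated over $\prod_jE_j$. Expand this density over the partitions of the $M$ points, as in Miller and Harrison (2018). Since the $Q_k$ are symmetric and consistent, a partition into $t\le k$ blocks contributes to $Z_k$ a nonnegative factor not depending on $k$, multiplied by

$$\rho(k)\,\frac{k!}{(k-t)!}\,\frac{\Gamma(k/2)}{\Gamma(k/2+M)} .$$

This expression is at most $1/(k-t)!$ times its value at $k=t$, and $t\le M$. Therefore

$$Z_k\le\frac Z{(k-M)!}\quad(k\ge M),\qquad\sum_{k\le M+1}Z_k\ge(3-e)Z. \tag{12}$$

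**Step 3: the denominator.** The posterior is proportional to the measure

$$\mathcal L(df)=\prod_{i\in R}f(x_i)\prod_{i\notin R}\frac f{f_*}(X_i)\ \Pi(df).$$

For $k\le M+1$, write a mixture with $k+s$ components as $f=Vf'+(1-V)g'$. Here $f'$ is formed from the first $k$ components and $g'$ from the last $s$, whose parameters we call $\tau_j'$. Under the prior, $V$ and the weight vectors of $f'$ and $g'$ are independent. The variable $V$ is Beta$(k/2,s/2)$, and both vectors are Dirichlet with all parameters $1/2$.

We impose three restrictions: $V\in[1/n,2/n]$; $\tau_j'\in W_{1/n}(\tau_j)$ for each $j$; and each weight of $g'$ is at least $1-1/n$ times the corresponding weight of $g_*$. By (2), they imply

$$f\ge f'/n,\qquad f\ge e^{-C/n}g_* .$$

The first restriction has probability at least $c^sn^{-k/2}$. The second has $\nu^{\otimes s}$-measure at least $n^{-Cs}$. The third defines a copy of the simplex scaled by $1/n$, which has probability at least $n^{-Cs}$. Since $k+s\le n$, we also have $\rho(k+s)/\rho(k)\ge n^{-s}$. Finally, (7), (3) and (4) give

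$$q_{k+s}(\theta,\tau')\ge n^{-C(k+s)}q_k(\theta)H(f').$$

Integrate these bounds and sum over $k\le M+1$ using (12). On the event (11), the total mass of $\mathcal L$ is at least

$$n^{-C_1n\delta}Z, \tag{13}$$

where $C_1$ depends only on $d$.

**Step 4: the numerator.** Put $C_2=C_1+r+6$, $u=\lceil C_2n\delta\log n/\log(2n\delta)\rceil$ and $K=M+u$. Then $u/e\ge2n\delta$, so $u!\ge(2n\delta)^u\ge n^{C_2n\delta}$. By (12), $\sum_{k>K}Z_k\le n^{-C_2n\delta}Z$.

The event $\mathcal G$ is a union of at most $n^{rs}$ events $\mathcal G_B$, where $B$ specifies the positions of the $s$ tuples. For each $B$, let $\psi_B$ be the test of Lemma C.1 based on the $n-M\ge n/2$ observations outside $R\cup B$. For $C_3$ large enough, the lemma applies and the errors are at most $Cn^{-C_2n\delta}$.

When the observations outside $R$ are drawn from $f$, the event $\mathcal G_B$ has probability $H(f)$ and is independent of $\psi_B$. Fubini's theorem then gives

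$$\mathbb E\big[\mathcal L(\mathcal A)1_{\mathcal G_B}(1-\psi_B)\big]\le Cn^{-C_2n\delta}\sum_{k\le K}Z_k+\sum_{k>K}Z_k\le Cn^{-C_2n\delta}Z .$$

Combining this with (11) and (13), the left side of (10) is at most

$$e^{-2n\delta}+Cn^{rs}\big(n^{-C_2n\delta}+n^{(C_1-C_2)n\delta}\big)\le Ce^{-2n\delta}.\qquad∎$$

### Appendix E: Proof of Theorem 5.2

*The posterior selects $k=s$ and is asymptotically normal, uniformly on $\mathcal S_s(\eta)$.*

It suffices to prove convergence in probability along an arbitrary sequence $f_0=f_{0,n}\in\mathcal S_s(\eta)$. Constants may now depend on $d$, $s$, $\eta$ and $\rho$. Put

$$\mathcal L(\mathcal A)=\int_{\mathcal A}\prod_i\frac f{f_0}(X_i)\,d\Pi,\qquad z_n=q_s(\tau)\,n^{-d_s/2},\qquad\varepsilon=\frac{\log^2n}{\sqrt n}.$$

For any event $\mathcal G$, we have $\mathbb E[\mathcal L(\mathcal A)1_{\mathcal G}]=\int_{\mathcal A}\mathbb P_f(\mathcal G)\,d\Pi$. We will show that the region $\{k=s,\ \beta=O(n^{-1/2})\}$ has mass of order $z_n$, and that the rest is negligible.

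**Step 1: distant mixtures.** Let $\mathcal G$ be the event that the first half of the sample contains disjoint $r$-tuples, one in each $E_n(\tau_j)$. By (4), its probability under $f_0$ tends to one, and $\mathbb P_f(\mathcal G)\le n^C\prod_jJ_f(\tau_j)$. Apply Lemma C.1 to the second half, with $f_*=f_0$ and $K=\lfloor\log n\rfloor$. By (8), the expectation of $\mathcal L(h(f,f_0)>\varepsilon)$ on the event that $\mathcal G$ holds and the test accepts is at most

$$n^Cq_s(\tau)\Big\{e^{-c\log^4n}\sum_k\rho(k)C^k+\sum_{k>\log n}\rho(k)C^k\Big\}.$$

Both terms in braces decrease faster than any power of $n$. Thus $\mathcal L(h(f,f_0)>\varepsilon)=o_P(z_n)$.

**Step 2: a dichotomy valid for all $k$.** Fix $\gamma\le\eta/2$ small enough that the sets $U_\gamma(\tau_j)$ are disjoint. We claim that there is an $a=a(\gamma)>0$ with the following property. For large $n$, every $k$-component mixture with $h(f,f_0)\le\varepsilon$ satisfies at least one of these conditions:

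- **(A)** For every $j$, its components in $U_\gamma(\tau_j)$ have total weight at least $w_j-\gamma$.
- **(B)** It has $d_s+2$ components of weight at least $a/k$ at pairwise Hellinger distance at least $a$.

Suppose that (B) fails. Among the components of weight at least $a/k$, take a maximal $a$-separated family. Move each of these components to a member of the family within distance $a$. Move the lighter components, whose total weight is at most $a$, to any member. The result $\tilde f$ belongs to $\mathcal M_{d_s+1}$ and satisfies $\|\tilde f-f\|_1\le4a$.

For small $a$, Lemma 2.1(ii) shows that $\tilde f$ gives weight at least $w_j-\gamma/2$ to $U_{\gamma/2}(\tau_j)$. By invariance and compactness, we can also choose $a\le\gamma/2$ so small that every Gaussian within Hellinger distance $a$ of this set lies in $U_\gamma(\tau_j)$. Then (A) holds.

**Step 3: mixtures of type (B).** Constants in this step may depend on $\gamma$. If $h(f,f_0)\le\varepsilon$, then (3) and $J\le C$ give $J_f(\tau_j)\ge J_{f_0}(\tau_j)-C\varepsilon\ge c$. By (8), the set of $\theta\in\Theta^k$ for which some $p$ achieves $h(f,f_0)\le\varepsilon$ has $Q_k$-measure at most $C^kq_s(\tau)$.

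Fix such a $\theta$ and one of the at most $k^{d_s+2}$ choices of separated components. Condition on all the other weights. By Lemma 2.1(i), the selected weights are confined to a set of diameter $C\varepsilon$. Their proportions are Dirichlet on a simplex of dimension $d_s+1$. Under (B), these proportions lie in a set of diameter $Ck\varepsilon$, on which their density is at most $Ck^C$.

The prior mass of the mixtures of type (B) with $h(f,f_0)\le\varepsilon$ is therefore at most

$$q_s(\tau)\,\varepsilon^{d_s+1}\sum_k\rho(k)C^k=o(z_n).$$

Their $\mathcal L$-mass is $o_P(z_n)$.

**Step 4: mixtures of type (A).** Here $k\ge s$. After one of at most $k^s$ relabellings, the parameter lies in the set $\mathcal R_k$ defined by

$$\theta_j\in U_\gamma(\tau_j),\qquad p_j\ge\frac\eta{2k}\qquad(j\le s),$$

together with, when $k>s$, the condition

$$p_{s+1}\le s\gamma\quad\text{or}\quad\theta_{s+1}\in\bigcup_jU_\gamma(\tau_j). \tag{14}$$

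The constants in this step do not depend on $\gamma$.

Consider the $s(D+1)$ functions given by the $\varphi_{\tau_j}$ and their first derivatives in $\xi_j$. By Lemma 2.1(i) and the Hahn–Banach theorem, they have a dual system $\Psi:\mathbb R^d\to\mathbb R^{s(D+1)}$ with $\|\Psi\|_\infty\le C$. The vector $\int\Psi\varphi_{\theta_j}$ then equals $(1,\xi_j)$ in block $j$ and zero elsewhere, up to a remainder that is $O(|\xi_j|^2)$ and has gradient $O(|\xi_j|)$.

The variables $(p_j,p_j\xi_j)_{j\le s}$ range over a convex set. In these variables, the map $\sum_{j\le s}p_j\int\Psi\varphi_{\theta_j}$ has derivative $I+O(\gamma)$. For small $\gamma$, it therefore contracts distances by a factor of at most two.

Fix $(p_\ell,\theta_\ell)_{\ell>s}$, and let $\beta$ describe the first $s$ components with their weights normalised to sum to one. On $\mathcal R_k$, the previous bound gives

$$\Big|\int\Psi f-\int\Psi f'\Big|\ge\frac ck\,|\beta-\beta'|. \tag{15}$$

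Let $\mathcal G_A=\{|\mathbb P_n\Psi-\int\Psi f_0|\le A/\sqrt n\}$. This event has probability at least $1-C/A^2$ under $f_0$. By Hoeffding's inequality,

$$\mathbb P_f(\mathcal G_A)\le C_A\exp\Big\{-cn\Big|\int\Psi(f-f_0)\Big|^2\Big\}.$$

By (15), the set of $\beta$ where $|\int\Psi(f-f_0)|\le t$ has diameter at most $Ckt$. It follows that

$$\int\mathbb P_f(\mathcal G_A)\,d\beta\le C_Ak^{d_s}n^{-d_s/2}. \tag{16}$$

On $\mathcal R_k$, the normalised weights have conditional density at most $Ck^C$, and (3) gives $q_k(\theta)\le Cq_k(\tau^*,\theta_{s+1},\dots,\theta_k)$. The last function has total integral $q_s(\tau^*)\le Cq_s(\tau)$, by Lemma 4.3. For $k>s$, its marginal in $\theta_{s+1}$ is at most $Cq_s(\tau^*)$, and $\mathbb P(p_{s+1}\le s\gamma)\le C(k\gamma)^{1/2}$. Condition (14) thus contributes a factor of at most $C(k\gamma)^{1/2}$. Together with (16), this yields

$$\mathbb E\big[\mathcal L(k>s,\ \text{type (A)})\,1_{\mathcal G_A}\big]\le C_A\gamma^{1/2}z_n\sum_k\rho(k)k^C .$$

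Let $n\to\infty$, then $\gamma\to0$, then $A\to\infty$. With Steps 1 to 3, we obtain $\mathcal L(k\ne s)=o_P(z_n)$.

For $k=s$, apply (15) with $\beta'=0$. The same calculation gives

$$\mathbb E\big[\mathcal L(k=s,\ \text{type (A)},\ \sqrt n|\beta|>L)\,1_{\mathcal G_A}\big]\le C_Az_n\int_{|t|>L}e^{-c|t|^2}dt. \tag{17}$$

**Step 5: the local expansion.** For $\beta$ in a fixed small ball, with $\theta_j=(\mu_j,\Sigma_j)$, every partial derivative $\partial f_\beta$ of order one or two is bounded by

$$C\sum_jp_j\varphi_{\theta_j}(x)\big(1+|\Sigma_j^{-1/2}(x-\mu_j)|\big)^4 .$$

Jensen's inequality, with weights $p_j\varphi_{\theta_j}/f_\beta$, gives $\int|\partial f_\beta/f_\beta|^4f_\beta\le C$. Hence the scores have uniformly bounded fourth moments, and

$$\big\|\sqrt{f_\beta}-\sqrt{f_0}-\beta^{\mathsf T}\nabla\sqrt{f_0}\big\|_2\le C|\beta|^2 .$$

Lemma 2.1(i) gives $u^{\mathsf T}I_0u\ge\|u^{\mathsf T}\nabla f_0\|_1^2\ge c|u|^2$. Passing to a subsequence, we may assume that $I_0$ converges. Then $S_n$ is asymptotically normal by Lyapunov's theorem.

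These bounds make Le Cam's expansion (van der Vaart, 1998, proof of Theorem 7.2) valid along the sequence $f_{0,n}$. For each fixed $t$, the likelihood ratio $\ell_n(t)$ at $\beta=t/\sqrt n$ satisfies

$$\ell_n(t)-\tilde\ell_n(t)=o_P(1),\qquad\tilde\ell_n(t)=\exp\big(t^{\mathsf T}S_n-\tfrac12t^{\mathsf T}I_0t\big).$$

The variable $\ell_n(t)$ has mean one and converges in law to a variable of mean one, so it is uniformly integrable. On the event $\{|S_n|\le A\}$, the variable $\tilde\ell_n(t)$ is bounded. On that event the difference thus tends to zero in mean. Dominated convergence in $t$, followed by $A\to\infty$, gives

$$\int_{|t|\le L}|\ell_n(t)-\tilde\ell_n(t)|\,dt=o_P(1)\qquad\text{for every }L .$$

By Lemma 4.3, the prior density of $t=\sqrt n\beta$, summed over the $s!$ labellings, is $\kappa_nz_n(1+o(1))$ uniformly on $|t|\le L$, where $c\le\kappa_n\le C$. On this ball, $\mathcal L/(\kappa_nz_n)$ is therefore within $o_P(1)$ of $\tilde\ell_n(t)\,dt$ in total variation.

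By Steps 1 to 4, including (17), the mass of $\mathcal L/(\kappa_nz_n)$ outside the ball is arbitrarily small in probability when $L$ and then $n$ are large. The same holds for $\tilde\ell_n$, because $S_n$ is tight. Finally, $\int\tilde\ell_n\ge c$, and $\tilde\ell_n$ is proportional to the density of $\mathcal N(I_0^{-1}S_n,I_0^{-1})$. Normalising proves both assertions. ∎
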